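# A short proof of the min–max formula for the inverse arborescence problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2021, Frank and Hajdu proved a min–max formula for the smallest $\ell_1$-change of a non-negative cost-function that turns a given spanning arborescence of a digraph into a cheapest one. Their proof rests on Frank's theorem on kernel systems and on Edmonds' theorem on disjoint arborescences. We prove their full theorem, including the non-negativity and integrality statements, by one elementary induction that uses no outside result. The induction adds a single edge exchange to the two steps of the Chu–Liu–Edmonds algorithm. It also yields both optimal objects in $O(m\log n)$ time for a digraph with $n$ nodes and $m$ edges.

*Keywords:* Inverse combinatorial optimization, Arborescence, Min–max theorem, Contraction

## 1. Introduction

Let $D=(V,A)$ be a loopless digraph with $n$ nodes, $m$ edges and a root-node $r_0$. Parallel edges are allowed. By an **arborescence** we always mean the edge-set of a spanning tree of $D$ directed away from $r_0$. Chu and Liu [2] in 1965, and Edmonds [3] in 1967, showed how to find a cheapest arborescence by repeating two steps: subtract a constant from the costs of the edges entering a node, and contract a directed cycle of cost zero. Karp [10] later derived Edmonds' algorithm without linear programming.

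The input of the **inverse arborescence problem** is an arborescence $F_0$ and a cost-function $w_0:A\to\mathbf R_+$. Among the functions $w:A\to\mathbf R$ for which $F_0$ is a cheapest arborescence, one seeks to minimize the **deviation** $|w-w_0|:=\sum_{a\in A}|w(a)-w_0(a)|$.

In 1998, Hu and Liu [9] solved this problem in strongly polynomial time and showed that the costs outside $F_0$ need not be changed. In 2021, Frank and Hajdu [6] found an $O(mn)$ algorithm and a min–max formula for the minimum deviation (Theorem 3.1 below). They obtain $\max\ge\min$ from Frank's min–max theorem on kernel systems [5], which is proved by a two-phase greedy algorithm. They obtain $\max\le\min$ from Edmonds' theorem on disjoint arborescences [4], or alternatively from the description of the arborescence polytope.

In 2026, Frank and Horváth [7] restated the formula in terms of pairs of arborescences. This makes $\max\le\min$ immediate, but their proof of the other direction uses both [5] and [4]. There are polyhedral approaches to more general problems as well. Frank and Murota [8] work with box-TDI polyhedra. Bérczi, Mendoza-Cadena and Varga [1] treat several cost-functions at once, using linear programming duality and Fulkerson's theorem on cheapest arborescences.

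The aim of this note is to prove the theorem of Frank and Hajdu with none of these tools. To the two steps of Chu, Liu and Edmonds we add a third: if an edge of $F_0$ can be exchanged for an edge of cost zero, lower its cost to zero. One induction along these three steps (Lemma 2.2) gives both directions of the formula, with no dual variables, laminar families or packings. The whole proof consists of Section 2 and Section 3.1. Section 3.2, on which the proof does not depend, turns the induction into an $O(m\log n)$ algorithm.

### 1.1. Terminology and notation

An edge $uv$ has **head** $v$, and it **enters** a set $Z$ if $v\in Z$ and $u\notin Z$. For $c:A\to\mathbf R$ and $L\subseteq A$, we write $c(L):=\sum_{a\in L}c(a)$. For $v\in V-r_0$, let $f_v$ be the edge of $F_0$ with head $v$, and let $T_v$ be the set of nodes reachable from $v$ in $F_0$, including $v$. Let

$$\mathcal F_0:=\{Z\subseteq V-r_0:\ \text{exactly one edge of }F_0\text{ enters }Z\}.$$

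A **cover** is a set $L\subseteq A$ that contains an edge entering each member of $\mathcal F_0$. Every arborescence is a cover. For $c\ge 0$, let $\tau(c)$ be the minimum $c$-cost of a cover. This minimum is attained by an inclusionwise minimal cover.

## 2. Arborescences and covers

### 2.1. Minimal covers

A set $Z\subseteq V-r_0$ is entered by one edge of $F_0$ for each component of the forest that $F_0$ induces on $Z$. Thus $\mathcal F_0$ consists of the node-sets of the subtrees of $F_0$ avoiding $r_0$. In particular:

**(P1)** If two members of $\mathcal F_0$ have a common node, then their union is in $\mathcal F_0$.

**(P2)** If $f_v$ enters $Z\in\mathcal F_0$, then $Z\subseteq T_v$.

The following observation appears in [6, Proposition 5.1] and [7, Claim 2.3]. We include a proof.

**Lemma 2.1.** *An inclusionwise minimal cover $L$ consists of exactly one edge with head $v$ for each $v\in V-r_0$.*

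**Proof.** An edge with head $r_0$ enters no member of $\mathcal F_0$, so it is not in $L$. For $v\ne r_0$ we have $\{v\}\in\mathcal F_0$, so some edge of $L$ has head $v$. Let $e_1,e_2\in L$ both have head $v$. By minimality, $e_i$ is the only edge of $L$ entering some $Z_i\in\mathcal F_0$. By (P1), some $a\in L$ enters $Z_1\cup Z_2$. Then $a$ enters $Z_1$ or $Z_2$, so $a\in\{e_1,e_2\}$ and its head is $v$. Hence $a$ enters both sets, and $e_1=a=e_2$. ■

### 2.2. Making $F_0$ a cheapest cover

Call $w$ a **lowering** of $c$ if $0\le w\le c$, if $w=c$ on $A-F_0$, and if $w$ is integer-valued in case $c$ is.

**Lemma 2.2.** *Every $c:A\to\mathbf R_+$ has a lowering $w$ such that*

(a) $w(F_0)=\tau(w)=\tau(c)$;

(b) *if $F_0$ is a $c$-cheapest arborescence, then $w=c$.*

**Proof.** We use induction on the number of nodes plus the number of edges of positive cost. If $c(F_0)=0$, take $w:=c$. Otherwise, choose $v$ so that $c(f_v)>0$ while every edge of $F_0$ inside $T_v$ has cost $0$. (A node with $c(f_v)>0$ that is farthest from $r_0$ in $F_0$ will do.) Let $e=uv$ be a cheapest edge with head $v$, and let $\alpha:=c(e)$. In each case below we pass to a smaller instance with costs $c'\ge0$, and $w'$ denotes the lowering of $c'$ given by induction.

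**Case 1 (subtract): $\alpha>0$.** Obtain $c'$ from $c$ by subtracting $\alpha$ on all edges with head $v$, and obtain $w$ from $w'$ by adding it back. Then $w$ is a lowering of $c$.

Every arborescence, and by Lemma 2.1 every minimal cover, contains exactly one of these edges. So adding $\alpha$ back raises each of the three numbers in (a) by $\alpha$, and it does not change which arborescences are cheapest. Thus (a) and (b) are inherited.

**Case 2 (exchange): $\alpha=0$ and $u\notin T_v$.** Obtain $c'$ from $c$ by setting the cost of $f_v$ to $0$. Then $w:=w'$ is a lowering of $c$ too.

By (P2), $e$ enters every member of $\mathcal F_0$ that $f_v$ enters. So if $L$ is a cover, then $L-f_v+e$ is a cover, and its $c$-cost is $c'(L)$. As $c'\le c$, this gives $\tau(c)=\tau(c')$, and (a) follows. Statement (b) is vacuous, since $F_0-f_v+e$ is an arborescence of smaller $c$-cost than $F_0$.

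**Case 3 (contract): $\alpha=0$ and $u\in T_v$.** The edge $e$ and the path of $F_0$ from $v$ to $u$ form a directed cycle $C$ of cost $0$ avoiding $r_0$. Contract $C$ to a node and delete the loops. We get a digraph $D'=(V',A')$ with $A'\subseteq A$, its arborescence $F_0':=F_0-C$, and the restriction $c'$ of $c$ to $A'$. Extend $w'$ to a lowering $w$ of $c$ by putting $w:=c$ on $A-A'$.

A member of $\mathcal F_0$ containing some but not all nodes of $C$ is entered by an edge of $C$. The other members correspond exactly to the sets to be covered in $D'$. Hence a cover $L$ of $D$ gives the cover $L\cap A'$ of $D'$, and a cover $L'$ of $D'$ gives the cover $L'\cup C$ of $D$. Since $c$ and $w$ are non-negative and vanish on $C$, we get $\tau(c)=\tau(c')$, $\tau(w)=\tau(w')$ and $w(F_0)=w'(F_0')$. This proves (a).

If $B'$ is an arborescence of $D'$, then every node of $D$ is reachable from $r_0$ in $B'\cup C$. So $D$ has an arborescence of cost at most $c'(B')$. Therefore, if $F_0$ is $c$-cheapest, then $F_0'$ is $c'$-cheapest, whence $w'=c'$ and $w=c$. This proves (b). ■

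## 3. Solution of the inverse problem

### 3.1. Min–max theorem

**Theorem 3.1** (Frank and Hajdu [6, Theorem 5.2]). *Let $F_0$ be an arborescence of $D=(V,A)$ and let $w_0:A\to\mathbf R_+$. Then*

$$\begin{aligned}&\min\{|w-w_0| :\ w\in\mathbf R^A,\ F_0\text{ is a }w\text{-cheapest arborescence}\}\\ &\qquad=\max\{w_0(F_0)-w_0(L):\ L\subseteq A\text{ covers }\mathcal F_0\}.\end{aligned}\tag{3.1}$$

*The minimum is attained by a function $w^*$ that satisfies $0\le w^*\le w_0$, agrees with $w_0$ outside $F_0$, and is integer-valued if $w_0$ is.*

**Proof.** The maximum equals $w_0(F_0)-\tau(w_0)$. Let $L$ be an inclusionwise minimal cover attaining it.

Let $w^*$ be the lowering of $w_0$ given by Lemma 2.2. By (a), $F_0$ is a $w^*$-cheapest cover, and hence a $w^*$-cheapest arborescence. Moreover,

$$|w^*-w_0|=w_0(F_0)-w^*(F_0)=w_0(F_0)-\tau(w_0).$$

It remains to show that no smaller deviation is possible. Let $F_0$ be a $w$-cheapest arborescence for some $w\in\mathbf R^A$. Add a constant to $w$ to obtain $c\ge0$. Then $F_0$ is a $c$-cheapest arborescence, so (a) and (b) give $c(F_0)=\tau(c)\le c(L)$. Since $|L|=|F_0|$ by Lemma 2.1, we have $w(F_0)\le w(L)$. With $d:=w_0-w$, it follows that

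$$w_0(F_0)-w_0(L)\le d(F_0)-d(L)=d(F_0-L)-d(L-F_0)\le|w-w_0|.\qquad■$$

**Remark 3.2.** The formula of Frank and Horváth [7] replaces the cover by two arborescences whose union includes $F_0$. Such a pair is obtained by decomposing the disjoint union of $F_0$ and an optimal minimal cover. That further step uses Edmonds' theorem [4], and we do not give a substitute for it.

### 3.2. Algorithm

The proof of Lemma 2.2, applied to $c:=w_0$, unfolds into two passes.

**Forward pass.** Take the edges of $F_0$ in order of non-increasing distance from $r_0$ in $F_0$. (A bottom-up order is also used in [6, Section 4.2].) In the **stage** of an edge $f$, let $v$ be its head in the current digraph, and apply the appropriate case as long as $f$ has positive cost. This choice of $v$ is legitimate because the remaining edges of $F_0$ below $f$ already have cost $0$.

Following the definition of $w$ through the three cases shows that $w^*(f)$ is the sum of the numbers $\alpha$ subtracted in the stage of $f$. These numbers play the role of the dual variables of [5,6].

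**Backward pass.** At the end of the forward pass the contracted arborescence has cost $0$, so it is a cheapest cover. Call it $L$, and undo the steps in reverse order.

- In Case 1, keep $L$.
- In Case 2, replace $f_v$ by $e$ if $f_v\in L$.
- In Case 3, let $a$ be the edge of $L$ entering the contracted node. Add all edges of $C$ except the one with the same head as $a$.

Throughout, $L$ is a cheapest cover with one edge per non-root node. For Cases 1 and 2 this follows from the proof of Lemma 2.2. In Case 3, that proof shows that $L\cup C$ is a cheapest cover. By Lemma 2.1, a minimal cover inside it omits just one of the two edges sharing the head of $a$. It cannot omit $a$, the only edge of $L\cup C$ entering $V(C)\in\mathcal F_0$.

**Theorem 3.3.** *For $w_0\ge 0$, a minimizer $w^*$ as in Theorem 3.1 and a maximizer $L$ in (3.1) can be computed in $O(m\log n)$ time, counting each addition, subtraction or comparison of costs as one step.*

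**Proof.** There are $n-1$ stages, and the contracted cycles have total length less than $2n$. Case 2 ends a stage, and Case 1 never occurs twice in a row within a stage. So the three cases are applied $O(n)$ times in all. This already gives the bound $O(mn)$ with no special data structure.

For the better bound we use mergeable heaps and disjoint sets, as Tarjan [11] did for optimum branchings. Among parallel edges of $A-F_0$, only a cheapest one need ever be chosen as $e$. We set the others aside in linear time by bucket sorting, so we may assume $\log m=O(\log n)$.

Store the edges entering each current node in a leftist heap with lazy additive labels. Finding or deleting a minimum, merging two heaps, and subtracting a constant from all keys then take $O(\log n)$ time each. A loop is deleted when it appears as the minimum, which happens at most $m$ times. The current cost of $f$ during its stage is $w_0(f)$ minus the amount subtracted in that stage. The key of $f_v$ need not be updated in Case 2, because its heap is consulted again only after a contraction has turned $f_v$ into a loop.

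Each current node is a subtree of the original $F_0$, and we store its entering $F_0$-edge with it. Represent these subtrees by a union–find structure with union by size and no path compression. A find takes $O(\log n)$ time, and the unions can be undone in reverse order. Whether $u\in T_v$ is an ancestor query in the original $F_0$, answered in constant time from preorder and postorder numbers.

The cycle $C$ is found by following the stored edges upwards from $u$, and it is contracted with $O(|C|)$ finds, unions and merges. In the backward pass we store at each current non-root node the edge of $L$ entering it. Undoing a contraction then takes $O(|C|\log n)$ time, and undoing any other step takes constant time. The total is $O((m+n)\log n)=O(m\log n)$. ■
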